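\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vp}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Do linear perturbations decide the stability of the infimum of convex functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex function is infimum-stable if the pointwise convergence of convex functions to it forces the convergence of the infima. By a criterion of Pinelis, a function on the real line with a nondegenerate effective domain has this property as soon as it withstands linear perturbations. We ask whether the same holds for weak$^*$ lower semicontinuous functions on the ball of a dual Banach space $Y^*$. The answer is yes if $Y$ is strongly regular or is itself a dual space. In general the answer is no, even if the approximating functions are maxima of finitely many linear ones. In geometric terms, Schur's theorem extends from points to bounded convex sets in $\ell_1$ and in every strongly regular Schur space, but not in every Schur space. We also give a necessary and sufficient condition for stability on solid subsets of $[0,1]^\N$. It is met by some sets with no internal point.
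\end{abstract}

\section{Summary and discussion}\label{intro}

Let $Y$ be a real Banach space, and let $C$ be a convex weak$^*$ compact subset of $Y^*$ with nonempty interior, for instance the unit ball. Continuity and semicontinuity of functions on $Y^*$ will refer to the weak$^*$ topology, whereas interiors, distances, and boundedness will refer to the norm. Let $\Gamma(C)$ be the set of all lower semicontinuous (l.s.c.) convex functions $f\colon C\to(-\infty,\infty]$. Let $\Gamma^\circ(C)$ consist of those $f\in\Gamma(C)$ for which
\[
\dom f:=\{x\in C\colon f(x)<\infty\}
\]
has an interior point. Such functions have finite infima. Each $y\in Y$ is viewed as the linear function $x\mapsto\ip xy$ on $C$.

\begin{definition}\label{def}
A function $f\in\Gamma(C)$ is \emph{infimum-stable} if $\inf_C f_n\to\inf_C f$ whenever $f_n\in\Gamma(C)$ and $f_n\to f$ pointwise. It is \emph{linearly stable} if $\inf_C(f+y_n)\to\inf_C f$ whenever $y_n\in Y$ and $y_n\to0$ pointwise on $C$.
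\end{definition}

The first notion is adapted from Pinelis \cite{pin}, who found all infimum-stable convex functions on intervals of $\R$, bounded or not, with no semicontinuity assumed. His proof shows that an unstable $f$ whose effective domain has more than one point is always exposed by the perturbations $f(x)\pm x/n$. Our question is whether this reflects a general principle:
\begin{center}
\emph{Is every linearly stable function in $\Gamma^\circ(C)$ infimum-stable?}
\end{center}

Linear stability is easy to decide. Recall that $Y$ has the \emph{Schur property} if its weakly null sequences are norm null. For every $f\in\Gamma^\circ(C)$,
\begin{equation}\label{eq:lin}
f\text{ is linearly stable}\iff Y\text{ has the Schur property.}
\end{equation}
Indeed, $y_n\to0$ pointwise on $C$ means that $y_n\to0$ weakly, and under the Schur property this convergence is uniform on $C$. For the converse, Baire's theorem gives a ball in $C$, with center $z$ and radius $r>0$, on which $f\le b<\infty$. So,
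\begin{equation}\label{eq:tilt}
\inf_C(f+y)\le b+\ip zy-r\|y\|\quad\text{for all }y\in Y,
\end{equation}
and one applies this to a large multiple of a weakly null sequence of unit vectors.

\begin{center}***\end{center}

Infimum-stability turns out to be governed by the same property with convex sets in place of points. For nonempty convex sets $K_n,K\subseteq Y$, write $h_K(x):=\sup_{y\in K}\ip xy$, and say that $K_n\to K$ \emph{scalarly} if $h_{K_n}(x)\to h_K(x)$ for all $x\in Y^*$.

\begin{theorem}\label{th:sets}
These conditions are equivalent:
\begin{enumerate}[(I)]
\item every $f\in\Gamma^\circ(C)$ is infimum-stable;
\item if nonempty bounded convex sets $K_n\subseteq Y$ converge scalarly to a bounded convex set $K$, then $\dist(y,K_n)\to0$ for all $y\in K$.
\end{enumerate}
\end{theorem}

All proofs not given in this section are in Section~\ref{proofs}.

For singletons, condition (II) is the Schur property. For general sets it is strictly stronger, so that our question has a negative answer.

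\begin{theorem}\label{th:no}
There are a separable space $Y$ with the Schur property and real-valued functions $f_n,f\in\Gamma(C)$ on the unit ball $C$ of $Y^*$ such that
\[
f_n\to f\text{ pointwise},\qquad \inf_C f_n=-1\text{ for all }n,\qquad \inf_C f=0.
\]
In particular, $f$ is linearly stable but not infimum-stable. Either one of the following can be arranged in addition:
\begin{enumerate}[(a)]
\item each $f_n$ is the maximum of $n$ continuous linear functions;
\item the Schur property holds quantitatively: for every bounded sequence $(y_n)$ in $Y$ with pairwise distances at least $\delta$, there is $x\in C$ with
\[
\limsup_n\ip x{y_n}-\liminf_n\ip x{y_n}\ge\delta/2.
\]
\end{enumerate}
\end{theorem}

The answer becomes positive under a mild geometric assumption. A \emph{slice} of a bounded convex set $K$ is a set $\{y\in K\colon\ip zy\ge\beta\}$ with $z\in Y^*$ and $\beta<h_K(z)$. The space $Y$ is \emph{strongly regular} \cite{ggms} if every nonempty bounded convex subset of it has convex combinations of slices of arbitrarily small diameter. All spaces with the Radon--Nikod\'ym property are of this kind, since there a single slice suffices.

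\begin{theorem}\label{th:yes}
If $Y$ is strongly regular, then a function $f\in\Gamma^\circ(C)$ is infimum-stable if and only if it is linearly stable.
\end{theorem}

In several standard families of spaces, strong regularity need not be assumed.

\begin{corollary}\label{cor:classes}
In each case below, linear stability and infimum-stability of $f\in\Gamma^\circ(C)$ are both equivalent to the stated condition.
\begin{enumerate}[(i)]
\item $Y^*=L^\infty(P)$ for a probability measure $P$: the measure $P$ is purely atomic.
\item $Y=Z^*$ for a Banach space $Z$: the space $Z$ has the Dunford--Pettis property and contains no isomorphic copy of $\ell_1$.
\item $Y$ is the Lipschitz-free space over a complete metric space $M$, so that $Y^*$ consists of the Lipschitz functions on $M$ vanishing at a base point: $M$ contains no bi-Lipschitz copy of a compact subset of $\R$ of positive measure.
\end{enumerate}
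\end{corollary}

Case (i) is the usual setting for convex measures of risk, for which lower semicontinuity is known as the Fatou property.

Strong regularity is not the only source of positive results.

\begin{theorem}\label{th:L1}
Let $Y$ be a closed subspace of $L^1[0,1]$ whose unit ball is relatively compact for convergence in measure. Then every $f\in\Gamma^\circ(C)$ is infimum-stable.
\end{theorem}

This applies to the space of Bourgain and Rosenthal \cite{br} and to its refinement by Kadets and Werner \cite{kw}. The latter has the Daugavet property, so that all convex combinations of slices of its unit ball have diameter $2$; see \cite{aln}. Thus the class of spaces described in Theorem~\ref{th:sets} lies strictly between the strongly regular Schur spaces and all Schur spaces. I do not know a description of this class in terms of classical isomorphic invariants.

One consequence concerns the relation between pointwise and epigraphical convergence. It extends to infinite dimensions the statement \cite[Corollary~2C]{sw} of Salinetti and Wets, which is discussed in \cite{pin}.

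\begin{corollary}\label{cor:epi}
Let $Y$ satisfy condition (II) of Theorem~\ref{th:sets}. Let $f_n,f\colon Y^*\to(-\infty,\infty]$ be l.s.c.\ and convex, with $f_n\to f$ pointwise and $f$ finite on some ball. Then $\liminf_n f_n(x_n)\ge f(x)$ whenever $x_n\to x$ weak$^*$.
\end{corollary}

The closest earlier work known to me is of three kinds. First, Borwein and Vanderwerff \cite{bv96}, \cite[Chapter~8]{bv10} carry convergence properties of linear functionals over to convex functions, notably to sequences with an affine limit. They also characterize classes of spaces, including the Schur spaces, by the behavior of convex functions. The observation \eqref{eq:lin} belongs to that circle of ideas. Theorem~\ref{th:no} shows that the passage from linear to convex functions can fail when the limit is only l.s.c.

Second, scalar convergence is studied in \cite{dm,sz,beer}. In the language of \cite{beer}, condition (II) of Theorem~\ref{th:sets} says that scalar convergence of bounded convex sets implies Wijsman convergence, that is, pointwise convergence of the distance functions. I have not found the results above in this literature.

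Third, Schur spaces without the Radon--Nikod\'ym property go back to Hagler \cite{hagler}, who used a tree, and to \cite{br}. Our counterexample also uses a tree. As in \cite{br}, it has a bounded family of vectors, each close to averages of distant successors. However, by Corollary~\ref{cor:classes} and Theorem~\ref{th:L1}, neither a dual space nor the spaces of \cite{br,kw} could serve in Theorem~\ref{th:no}.

Semicontinuity plays no role in \cite{pin}. Here it cannot be dropped, even for the limit function alone.

\begin{ex}\label{ex:darboux}
For a bounded function $x$ on the rationals of $[0,1)$, let
\[
f_n(x):=2^{-n}\sum_{i=0}^{2^n-1}\sup\big\{(-1)^ix(q)\colon i\le2^nq<i+1\big\}.
\]
These are l.s.c.\ sublinear functions on $\ell_\infty$, with infimum $-1$ over the unit ball. Let $u_n(s)$ and $l_n(s)$ be the supremum and infimum of $x$ over the dyadic interval of length $2^{-n}$ containing $s$. Then $u_n\downarrow u$ and $l_n\uparrow l$ for some $u\ge l$. The indicators of the unions of the even-numbered intervals tend to $\frac12$ weak$^*$ in $L^\infty[0,1]$. Hence $f_n(x)\to\frac12\int_0^1(u-l)$, and this limit has infimum $0$.

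The same failure occurs whenever $\dim Y=\infty$. If $Y$ is not a Schur space, use \eqref{eq:lin}. Otherwise $Y$ contains $\ell_1$ by Rosenthal's theorem \cite{ros}. Shift $C$ so that $0$ is an interior point, and compose $f_n$ with the restriction map of $Y^*$ onto $\ell_\infty$.
\end{ex}

Nor can sequences be replaced by nets, as they can be in \cite{pin}. If $\dim Y=\infty$, then any finite subset of $C$ is annihilated by vectors $y$ of arbitrarily large norm. So, by \eqref{eq:tilt}, the infimum is discontinuous at every $f\in\Gamma^\circ(C)$ for the topology of pointwise convergence.

\begin{center}***\end{center}

So far $C$ has had interior points. The class $\Gamma(C)$ and the notion of infimum-stability make sense for any compact convex set. There is an explicit criterion when $C\subseteq[0,1]^\N$ is \emph{solid}, meaning that $0\le x'\le x\in C$ implies $x'\in C$, with the coordinatewise order.

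\begin{theorem}\label{th:solid}
Let $C\subseteq[0,1]^\N$ be nonempty, convex, solid, and closed in the product topology. Then these conditions are equivalent:
\begin{enumerate}[(I)]
\item every real-valued $f\in\Gamma(C)$ is infimum-stable;
\item every sequence in $C$ has a subsequence whose coordinatewise supremum lies in a positive multiple of $C$.
\end{enumerate}
\end{theorem}

Call $x\in C$ \emph{internal} if every segment in $C$ ending at $x$ can be prolonged beyond $x$ within $C$. Stability does not require such a point to exist.

\begin{ex}\label{ex:solid}
Split $\N$ into blocks, the $k$th of size $k^k$, and write $x^{(k)}$ for the $k$th block of $x$. Let $C$ consist of all $x\ge0$ with $\|x^{(k)}\|_{\ell_k}\le1$ for every $k$.

Any sequence in $C$ has a subsequence $(x_n)$ tending to some $x\in C$ so fast that $\|x_n^{(k)}-x^{(k)}\|_{\ell_\infty}\le1/k$ for $n>k$. Then
\[
\sup_n x_n^{(k)}\le x_1^{(k)}\vee\dots\vee x_k^{(k)}\vee x^{(k)}+1/k,
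\]
and the right-hand side has $\ell_k$ norm at most $(k+1)^{1/k}+1\le3$. So, condition (II) of Theorem~\ref{th:solid} holds.

On the other hand, any $x\in C$ has a coordinate not exceeding $1/k$ in its $k$th block. Choose one such coordinate per block, and let $x'\in C$ be the indicator of the chosen set. For every $s>0$, the point $x+s(x-x')$ has negative coordinates. Thus $C$ has no internal point.
\end{ex}

\section{Proofs}\label{proofs}

Finitely many terms of a sequence will be discarded without comment. Note first that if $K_n\to K$ scalarly and $h_K$ is finite, then $K$ is bounded and the $K_n$ are eventually uniformly bounded. Indeed, the closed convex symmetric sets $\{x\colon h_{K_n}(\pm x)\le j\text{ for all }n\ge j\}$, $j\in\N$, cover the dual space. By Baire's theorem, one of them is a neighborhood of $0$.

We shall use the following part of the criterion in \cite{pin} for a half-line.
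\begin{enumerate}[(P)]
\item[(P)] Let extended-real-valued convex functions $\varphi_n$ on $[0,\infty)$ converge pointwise to a convex function $\varphi$. If $\dom\varphi$ has more than one point and $\varphi$ is not nonincreasing, then $\inf\varphi_n\to\inf\varphi$.
\end{enumerate}
It implies that scalar convergence is preserved under slicing.

\begin{lemma}\label{lem:slice}
Let $A_n$ and $A$ be nonempty convex subsets of a Banach space $E$, with $A_n\to A$ scalarly. Suppose that $h_A$ is finite in a norm neighborhood of $z\in E^*$. Let $\beta<h_A(z)$ and $H:=\{p\in E\colon\ip zp\ge\beta\}$. Then the sets $A_n\cap H$ are eventually nonempty and uniformly bounded, and they converge scalarly to the bounded set $A\cap H$.
\end{lemma}

\begin{proof}
Eventually $h_{A_n}(z)>\beta$. Fix $w\in E^*$ and put $\varphi(\la):=h_A(w+\la z)-\la\beta$. Some $p_0\in A$ satisfies $\ip z{p_0}>\beta$, which is Slater's condition. So, Lagrange duality gives
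\[
h_{A\cap H}(w)=\inf_{\la\ge0}\varphi(\la).
\]
The same formula eventually holds for $A_n$, with convex functions $\varphi_n\to\varphi$. For large $\la$, the value $\varphi(\la)=\la h_A(z+w/\la)-\la\beta$ is finite. Also, $\varphi(\la)\ge\ip w{p_0}+\la(\ip z{p_0}-\beta)\to\infty$ as $\la\to\infty$. By (P), $h_{A_n\cap H}(w)\to h_{A\cap H}(w)<\infty$. Boundedness follows from the opening remark of this section.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sets}]\

(II)$\implies$(I).\quad Let $f\in\Gamma^\circ(C)$, $f_n\in\Gamma(C)$, and $f_n\to f$ pointwise. Put $m:=\inf_Cf$. Pointwise convergence gives $\limsup_n\inf_Cf_n\le m$. Extend all the functions by $\infty$ outside $C$, and consider the set of affine minorants
\[
A:=\{(y,a)\in Y\times\R\colon\ip xy+a\le f(x)\text{ for all }x\in C\}.
\]
By the Fenchel--Moreau theorem, $h_A(x,s)=sf(x/s)$ for $s>0$. Since $C$ is bounded and $f$ is bounded below, for each $y$ the set $A$ contains $(y,a)$ for all sufficiently negative $a$. Hence $h_A(x,s)=\infty$ if $s\le0$ and $(x,s)\ne(0,0)$. The same formulas eventually hold for the sets $A_n$ associated with $f_n$. Therefore $A_n\to A$ scalarly.

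Let $z$ be an interior point of $\dom f$, and let $\vp>0$. The function $h_A$ is finite near $(z,1)$, and $(0,m)\in A$. So, Lemma~\ref{lem:slice} applies first to the half-space $\{\ip zy+a\ge m-1\}$, which produces bounded sets, and then to the half-space $\{a\ge m-\vp\}$. Project the twice sliced sets to $Y$. This gives bounded convex sets $K_n$ converging scalarly to a bounded convex set that contains $0$.

By (II), there are $(y_n,a_n)\in A_n$ with $\|y_n\|\to0$ and $a_n\ge m-\vp$. Thus
\[
\inf_Cf_n\ge m-\vp-\|y_n\|\sup_{x\in C}\|x\|\longrightarrow m-\vp,
\]
and (I) follows.

(I)$\implies$(II).\quad After a shift, $C$ contains a ball of radius $r>0$ centered at $0$. Let $K_n\to K$ be as in (II), and let $y\in K$. The real-valued functions $f_n:=h_{K_n}-y$ belong to $\Gamma(C)$ and converge to $f:=h_K-y\in\Gamma^\circ(C)$. One has $\inf_Cf=0$, while the separation theorem gives $\inf_Cf_n\le-r\dist(y,K_n)$. Hence $\dist(y,K_n)\to0$.
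\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
The two versions are constructed together. For $k\in\N=\{1,2,\dots\}$, let $J_k:=\N$ in version (a) and $J_k:=\{1,\dots,k\}$ in version (b).

\emph{The space.} Let $T$ be the tree of all finite sequences of pairs $(k,n)$ with $k\in\N$ and $n\in J_k$. Its root is the empty sequence $\emptyset$. Write $t(k,n)$ for the sequence $t$ followed by the pair $(k,n)$. The successors of $t$ are thus divided into the \emph{families} $\{t(k,n)\colon n\in J_k\}$, $k\in\N$. The \emph{increments} of a function $x\colon T\to\R$ on such a family are the numbers $x(t(k,n))-x(t)$.

Let $C$ be the set of all $x\colon T\to[-1,1]$ such that $x(\emptyset)=0$ and
\begin{equation}\label{eq:C}
\sum_{n\in J_k}\Big(\big|x(t(k,n))-x(t)\big|-\frac1k\Big)_+\le1\quad\text{for all }t\in T,\ k\in\N.
\end{equation}
This set is convex, symmetric, and pointwise compact. Note that \eqref{eq:C} is preserved if the absolute values of the increments are decreased.

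Let $Y$ be the completion of the finitely supported functions on $T\setminus\{\emptyset\}$ under
\[
\|y\|:=\max_{x\in C}\sum_tx(t)y(t).
\]
This is a norm, because $C$ contains the indicator of the set of all extensions of any $t\ne\emptyset$ (including $t$ itself). By the bipolar theorem, $C$ is the unit ball of $Y^*$, and its weak$^*$ topology is that of pointwise convergence. Let $e_t\in Y$ be the evaluation at $t$, with $e_\emptyset=0$.

List the families as $G_1,G_2,\dots$, where $G_i=\{t_i(k_i,n)\colon n\in J_{k_i}\}$, in nondecreasing order of the sum of $k_i$ and all the integers occurring in $t_i$. Then $T_j:=\{\emptyset\}\cup G_1\cup\dots\cup G_j$ contains all initial segments of its elements. For $j\ge0$, let $r_j(t)$ be the longest initial segment of $t$ in $T_j$.

The function $x\circ r_j$ has the same increments as $x$ on $G_1,\dots,G_j$, and zero increments on the other families. So, $x\circ r_j\in C$ for $x\in C$. It follows that $P_je_t:=e_{r_j(t)}$ defines projections on $Y$ with
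\[
\|P_j\|\le1,\qquad P_0=0,\qquad P_iP_j=P_{\min(i,j)},\qquad P_jy\to y\ \text{ for all }y\in Y.
\]

\emph{The Schur property.} We claim that, for any sequence $(u_n)$ in $Y$,
\begin{equation}\label{eq:glue}
\begin{gathered}
\text{if $\|u_n\|\ge\delta$ for all $n$ and $\|P_ju_n\|\to0$ for each $j$,}\\
\text{then $\limsup_n|\ip x{u_n}|\ge\delta/2$ for some $x\in C$.}
\end{gathered}
\end{equation}
To prove this, choose $n_1<n_2<\cdots$ and $0=j_0<j_1<\cdots$ so that the vectors $b_l:=(P_{j_l}-P_{j_{l-1}})u_{n_l}$ satisfy $\|b_l-u_{n_l}\|\to0$. Take $w_l\in C$ with $\ip{w_l}{b_l}=\|b_l\|$, and put
\[
\psi_l:=\tfrac12\,(w_l\circ r_{j_l}-w_l\circ r_{j_{l-1}}).
\]
Then $|\psi_l|\le1$, $\psi_l=0$ on $T_{j_{l-1}}$, and $\ip{\psi_l}{b_l}=\|b_l\|/2$. The increments of $\psi_l$ are half those of $w_l$ on $G_i$ for $j_{l-1}<i\le j_l$, and zero elsewhere.

The sum of the $\psi_l$ may be unbounded, so we combine them nonlinearly. Starting with $\xi_0:=0$, we construct $\xi_l\in C$ with $\xi_l=\xi_l\circ r_{j_l}$. Given $\xi_{l-1}$, consider the two functions
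\[
\xi^\pm:=(1-|\psi_l|)\,\xi_{l-1}\pm\psi_l.
\]
They take values in $[-1,1]$ and agree with $\xi_{l-1}$ on $T_{j_{l-1}}$. On each family $G_i$ with $i>j_{l-1}$, the increments of $\xi_{l-1}$ vanish. Hence the increments of $\xi^\pm$ there are at most twice those of $\psi_l$ in absolute value. They are therefore dominated by those of $w_l$, and they vanish if $i>j_l$. So, $\xi^\pm\in C$ and $\xi^\pm=\xi^\pm\circ r_{j_l}$.

Since $\ip{\xi^+-\xi^-}{b_l}=\|b_l\|$, one can choose $\xi_l\in\{\xi^+,\xi^-\}$ with $|\ip{\xi_l}{b_l}|\ge\|b_l\|/2$. The functions $\xi_l$ converge pointwise to some $x\in C$ with $x\circ r_{j_l}=\xi_l$ for all $l$. Thus $|\ip x{b_l}|\ge\|b_l\|/2$ for all $l$, and \eqref{eq:glue} is proved.

In version (a), the range of $P_j$ is isomorphic to $\ell_1$ for each $j\ge1$. Indeed, it is the closed span of the vectors $e_{t_i(k_i,n)}-e_{t_i}$ with $i\le j$, which have norms at most $2$. For the lower estimate, put $\eta:=1/\max(j,k_1,\dots,k_j)$. A branch of $T$ meets each family at most once, so any choice of increments $\pm\eta$ on $G_1,\dots,G_j$, with zero increments elsewhere, defines an element of $C$. By Schur's theorem for $\ell_1$, a weakly null sequence $(u_n)$ in $Y$ therefore satisfies $\|P_ju_n\|\to0$ for each $j$. Now \eqref{eq:glue}, applied to subsequences, shows that $\|u_n\|\to0$.

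In version (b), each $P_j$ has finite rank. Given a bounded sequence $(y_n)$ with pairwise distances at least $\delta$, pass to a subsequence along which every $(P_jy_n)_n$ converges. Applying \eqref{eq:glue} to $u_n:=y_{2n}-y_{2n-1}$ gives assertion (b). In particular, a weakly null sequence has no separated subsequence, so it is relatively compact and hence norm null.

\emph{The functions.} Let $f(x):=\sup_{t\in T}x(t)$, and let
\[
f_n(x):=\max_{i\le n}x(t_i(k_i,n))\ \text{ in version (a)},\qquad
f_n(x):=\sup_{t\in T,\,k\ge n}x(t(k,n))\ \text{ in version (b)}.
\]
All these functions belong to $\Gamma(C)$, and $-1\le f_n\le f\le1$. Since $x(\emptyset)=0$, one has $\inf_Cf=f(0)=0$.

Fix $x\in C$ and $t\in T$, and write $d_{k,n}:=|x(t(k,n))-x(t)|$. In version (a), \eqref{eq:C} gives $\limsup_nd_{k,n}\le1/k$, so that $\liminf_nf_n(x)\ge x(t)-1/k$ for every $k$. In version (b), \eqref{eq:C} gives $\sum_{n\le k}d_{k,n}\le2$. By Fatou's lemma, $\sum_n\liminf_kd_{k,n}\le2$, and so
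\[
f_n(x)\ge x(t)-\liminf_kd_{k,n}\underset{n\to\infty}\longrightarrow x(t).
\]
In both versions, $\liminf_nf_n(x)\ge x(t)$ for all $t$. Hence $f_n\to f$ pointwise.

Finally, let $x_n(t):=-1$ if $t$ contains a pair with second entry $n$, and $x_n(t):=0$ otherwise. On each family, $x_n$ has at most one nonzero increment, and that increment equals $-1$. So, $x_n\in C$ and $f_n(x_n)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:yes}]
Infimum-stability clearly implies linear stability. For the converse, by \eqref{eq:lin}, it suffices to verify condition (II) of Theorem~\ref{th:sets} for a strongly regular Schur space. Let $K_n\to K$ be as in that condition. The set
\[
\Lambda:=\{y\in Y\colon\dist(y,K_n)\to0\}
\]
is closed and convex. By the separation theorem, $K\subseteq\Lambda$ will follow once we show that $\Lambda$ meets every set $H=\{y\colon\ip zy\ge\beta\}$ with $\beta<h_K(z)$.

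Put $K^0:=K\cap H$ and $K_n^0:=K_n\cap H$. By Lemma~\ref{lem:slice}, $K_n^0\to K^0$ scalarly. Suppose that bounded convex sets $K_n^{j-1}\to K^{j-1}$ have been constructed. Strong regularity provides a convex combination of slices
\[
K^j:=\sum_i\la_i\,(K^{j-1}\cap H_i)
\]
of diameter at most $1/j$. With the same weights and half-spaces, put $K_n^j:=\sum_i\la_i\,(K_n^{j-1}\cap H_i)$. By Lemma~\ref{lem:slice} and the additivity of support functions, $K_n^j\to K^j$ scalarly. Moreover, $K_n^j$ is nonempty for $n\ge n_j$, where we may take $n_1<n_2<\cdots$. By convexity,
\[
K^j\subseteq K^{j-1}\quad\text{and}\quad K_n^j\subseteq K_n^{j-1}.
\]

The closures of the sets $K^j$ have a common point $y\in H$. Choose $y_n\in K_n^j$ for $n_j\le n<n_{j+1}$. Because the sets are nested, $y_n\in K_n^j$ for all $n\ge n_j$. Therefore, for all $x\in Y^*$ and all $j$,
\[
\limsup_n\ip x{y_n}\le h_{K^j}(x)\le\ip xy+\|x\|/j.
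\]
Applying this to $\pm x$ shows that $y_n\to y$ weakly, and hence in norm. Since $y_n\in K_n$, we get $y\in\Lambda\cap H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
By \eqref{eq:lin} and Theorem~\ref{th:yes}, it is enough to know that the stated condition is equivalent to the Schur property of $Y$ and implies strong regularity.

(i) If $P$ is purely atomic, then $L^1(P)$ is finite-dimensional or isometric to $\ell_1$, and so has the Schur and Radon--Nikod\'ym properties. Otherwise it contains a Rademacher sequence.

(ii) The condition is equivalent to the Schur property of $Z^*$; see \cite{diestel}. The dual of a space not containing $\ell_1$ is strongly regular \cite{ggms}.

(iii) By \cite{agpp}, the condition is equivalent to the Schur property of $Y$, and also to its Radon--Nikod\'ym property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:L1}]
Suppose that condition (II) of Theorem~\ref{th:sets} fails for $K_n\to K$ and $y_0\in K$. Since $Y$ is separable, we may pass to a subsequence such that $\rho(y):=\lim_n\dist(y,K_n)$ exists for all $y\in Y$ and $\rho(y_0)=4c>0$. The function $\rho$ is convex and $1$-Lipschitz. So, there is a closed half-space $H$, with $y_0$ in its interior, on which $\rho>2c$. Then, for all $y\in Y$,
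\[
\liminf_n\dist(y,K_n\cap H)\ge\max\big(\dist(y,H),\,2c-\dist(y,H)\big)\ge c.
\]
By Lemma~\ref{lem:slice}, we may replace the sets by their intersections with $H$. Thus the $K_n$ are uniformly bounded and
\begin{equation}\label{eq:escape}
\liminf_n\dist(y,K_n)\ge c\quad\text{for all }y\in Y.
\end{equation}

Let $B_M:=\{g\in L^1\colon|g|\le M\}$. For each $M$, eventually $\dist(K_n,B_M)\ge c/3$. Otherwise, along a subsequence, there would be $y_n\in K_n$ that converge a.e.\ and lie within $c/3$ of their truncations at $\pm M$. These truncations converge in $L^1$, so the $y_n$ would eventually be within $3c/4$ of one another, contrary to \eqref{eq:escape}.

By separation, there are therefore numbers $M_n\to\infty$ and functions $|x_n|\le1$ such that
\begin{equation}\label{eq:sep}
\int x_ny\ge M_n\int|x_n|+\frac c3\quad\text{for all }y\in K_n.
\end{equation}
In particular, $\int|x_n|\to0$.

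Next, let $R:=\sup_{y\in K}\|y\|$. We claim that
\begin{equation}\label{eq:R}
\limsup_n\sup_{y\in K_n}\|y\|\le R.
\end{equation}
Along a subsequence, choose $y_n\in K_n$ whose norms tend to the left-hand side and which converge a.e.\ to some $u\in L^1$. By the usual gliding hump argument, along a further subsequence $\|y_n-u-v_n\|\to0$ for functions $v_n$ with disjoint supports $S_n$. Let $w_N$ equal $\sign v_n$ on $S_n$ for $n\ge N$, and $\sign u$ elsewhere. Then
\[
R\ge h_K(w_N)\ge\limsup_n\int w_Ny_n=\int w_Nu+\limsup_n\|v_n\|.
\]
As $N\to\infty$, the right-hand side tends to $\|u\|+\limsup_n\|v_n\|\ge\lim_n\|y_n\|$. This proves \eqref{eq:R}.

Now take $y_*\in K$ with $\|y_*\|>R-c/6$. Since $\int|x_ny_*|\to0$, there is an infinite set $I\subseteq\N$ with $\sum_{n\in I}\int|x_ny_*|<c/6$. Put
\[
x:=\big(1-\sup_{n\in I}|x_n|\big)\sign y_*.
\]
Then $h_K(x)\ge\int xy_*>R-c/3$. On the other hand, for $n\in I$ and $y\in K_n$, \eqref{eq:sep} yields
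\[
\int xy\le\|y\|-\int|x_ny|\le\|y\|-c/3.
\]
By \eqref{eq:R} and scalar convergence, $h_K(x)\le R-c/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epi}]
Take for $C$ a closed ball containing all the $x_n$ and a ball on which $f$ is finite. For any continuous affine minorant $g$ of $f$, Theorem~\ref{th:sets} gives $\inf_C(f_n-g)\to\inf_C(f-g)\ge0$. Hence $\liminf_nf_n(x_n)\ge g(x)$. It remains to take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:solid}]\

(II)$\implies$(I).\quad Suppose that a real-valued $f\in\Gamma(C)$ is not infimum-stable. Then there are $\vp>0$, functions $f_n\in\Gamma(C)$ converging to $f$ pointwise, and points $x_n\in C$ with $f_n(x_n)\le\inf_Cf-\vp$. By (II), we may assume that $v:=\sup_nx_n$ satisfies $sv\in C$ for some $s\in(0,1]$.

Let $C':=\{x\in C\colon x\le v\}$ and $J:=\{k\colon v(k)>0\}$. The set $J$ is nonempty, since $f_n(0)\to f(0)$. The map $x\mapsto(x(k)/v(k))_{k\in J}$ is an affine homeomorphism of $C'$ onto a weak$^*$ compact convex subset of $\ell_\infty(J)$. By solidity, the image contains $[0,s]^J$ and so has interior points. Theorem~\ref{th:yes} and \eqref{eq:lin}, with $Y=\ell_1(J)$, give $\inf_{C'}f_n\to\inf_{C'}f\ge\inf_Cf$. This is impossible, because $x_n\in C'$.

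(I)$\implies$(II).\quad Given $x_n\in C$, define
\[
f_n(x):=-\max\{s\in[0,1]\colon sx_n\le x\}.
\]
This is the supremum of the constant $-1$ and the continuous linear functions $-x(k)/x_n(k)$, over all $k$ with $x_n(k)>0$. So, $f_n\in\Gamma(C)$, $f_n\le0$, and $f_n(x_n)=-1$. Since the zero function is infimum-stable, $(f_n)$ does not tend to $0$ pointwise. Hence there are $x\in C$ and $s>0$ such that $sx_n\le x$ for infinitely many $n$. By solidity, the supremum of these $x_n$ belongs to $s^{-1}C$.
\end{proof}

\end{document}
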